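# Uniform regret bounds over all linear recurrences of a given order, in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online prediction of an arbitrary bounded sequence under the square loss. The benchmark is the best solution of any linear recurrence of order $d$ driven by $m\ge 0$ input signals. It contains all exponential polynomials of order $d$ and the outputs of all linear dynamical systems with $d$ hidden states. Existing polynomial-time forecasters rely on assumptions about the spectrum and norms of the system, or about how the observations are generated. We show that no such assumption is needed when the inputs are known in advance, and in particular when there are none. A deterministic polynomial-time forecaster then has regret $O\big((m+1)\,d\ln^8T\big)$ over $T$ rounds, for all $d$ at once. The bound is uniform over the coefficients (explosive recurrences included), the initial conditions and the inputs, and it is optimal up to logarithmic factors. If the inputs are revealed sequentially, the regret is linear in $T$ already for $d=m=1$.

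**Keywords:** adversarial learning, regret bounds, linear dynamical systems, linear recurrences

## 1. Introduction and setting

A learner has to predict, one after the other, arbitrary observations $y_0,\dots,y_{T-1}\in[-1,1]$, where $T\ge2$ is known. They come with input vectors $u_0,\dots,u_{T-1}\in\mathbb R^m$, on which we put no bound. The case $m=0$ means that there is no input. The inputs are either all given before the first round, as in an open-loop experiment, or disclosed one at a time (Figure 1).

| | Inputs known in advance | Inputs revealed sequentially |
|---|---|---|
| Before round $0$ | receive $u_0,\dots,u_{T-1}$ | receive nothing |
| In round $t$ | predict $\hat y_t$, then see $y_t$ | see $u_t$, predict $\hat y_t$, then see $y_t$ |

*Figure 1: The two protocols. They coincide when $m=0$.*

For $d\ge1$, let $\mathcal V_d$ be the set of all $v\in\mathbb R^T$ such that
$$\sum_{k=0}^d q_k\,v_{t-k}=\sum_{k=0}^d p_k\cdot u_{t-k}\qquad(d\le t<T)\tag{1}$$
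for some nonzero $(q_0,\dots,q_d)\in\mathbb R^{d+1}$ and some $p_0,\dots,p_d\in\mathbb R^m$. The learner wants to control the uniform regret
$$\mathcal R_T(d)=\sum_{t=0}^{T-1}(y_t-\hat y_t)^2-\inf_{v\in\mathcal V_d}\ \sum_{t=0}^{T-1}(y_t-v_t)^2 .$$

By the Cayley–Hamilton theorem, $\mathcal V_d$ contains the output of every system
$$s_{t+1}=As_t+Bu_t,\qquad v_t=c\cdot s_t+c'\cdot u_t$$
with state in $\mathbb R^d$, whatever its parameters and initial state. For $m=0$, it contains all sums of at most $d/2$ damped, pure or growing sinusoids, with no separation between their frequencies.

The class has $O((m+1)d)$ parameters, but it is not convex. The question is whether a regret of about that size can be reached in time polynomial in $T$, $m$ and $d$.

**Notation.** The unit circle $\mathbb T$ carries the uniform probability measure, and $\hat\varphi(t)$ is the $t$-th Fourier coefficient of $\varphi\in L^2(\mathbb T)$. We identify $v\in\mathbb C^T$ with the polynomial $v(z)=\sum_t v_tz^t$, so that $\|\cdot\|$ denotes both the Euclidean norm and the $L^2(\mathbb T)$ norm. We set
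$$[\varphi]=\big(\hat\varphi(0),\dots,\hat\varphi(T-1)\big),$$
so that $\|[\varphi]\|\le\|\varphi\|$. For $b\in\mathbb C^T$, the causal convolution $\varphi\star b\in\mathbb C^T$ has entries $\sum_{s\le t}\hat\varphi(t-s)b_s$. The letter $C$ denotes absolute constants, and $a\lesssim a'$ means $a\le Ca'$. Running times count operations on real numbers: arithmetic, comparisons and elementary functions.

**Earlier works.** Aggregating over a discretization of the parameters takes time exponential in $d$. Hazan, Singh and Zhang (2017) obtained $\tilde O(\sqrt T)$ regret in polynomial time against norm-bounded, non-explosive systems with a symmetric transition matrix, leaving general matrices open. Hazan et al. (2018) allow complex eigenvalues in the closed unit disc. Their bound depends on norms and condition numbers, and it also contains a multiple of the total noise energy, which may be linear in $T$. Rashidinejad et al. (2020) identified an obstacle: with complex eigenvalues, a fixed bank of filters approximating all systems of order $2$ must have size $\Omega(T)$.

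Further guarantees hold when the observations are generated by a system. Tsiamis and Pappas (2020), Ghai et al. (2020), Rashidinejad et al. (2020), Marsden and Hazan (2026) and Pai and Zheng (2026) obtain polylogarithmic bounds for marginally stable systems under various further conditions. Ran-Milo et al. (2026) allow some unstable modes. These works do not need the inputs in advance, and several compete with closed-loop predictors, which we do not.

In statistics, the class $\mathcal V_d$ with $m=0$ appears in the recovery of signals of unknown structure from Gaussian noise (Juditsky and Nemirovski, 2009). Ostrovskii (2024) gives a tractable estimator for the whole class whose total squared error, at unit noise level, is of order $d\,\mathrm{polylog}\,T$, with fewer logarithms than ours. That estimator uses future observations. As far as we know, the causal estimators in this line of work exclude explosive roots. We know of no earlier polynomial-time forecaster for which $\mathcal R_T(d)$ is polynomial in $d$ and $\ln T$ on all bounded sequences, even for $m=0$.

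For ordinary linear regression, Gaillard et al. (2019) obtain bounds uniform over all comparators by whitening features that are known in advance. Chen et al. (2026) show that no such bound holds for all sequentially revealed features in dimension at least two.

**Organization of the paper and contributions.** Section 2 recalls two classical forecasters and gives two lower bounds. The first shows that a regret of order $(m+1)d$ is unavoidable. The second shows that the inputs have to be known in advance.

Section 3 contains the main result. Its proof splits the error of any current prediction into frequency bands, in a way that can be followed online. Within a band, every $v\in\mathcal V_d$ is close to one of polynomially many linear spaces computed from the inputs alone. We whiten these spaces, as Gaillard et al. (2019) do for their features, so that the regularization cost depends on $\|v\|$ and not on the coefficients in (1). Each space may have dimension larger than $d$, but their effective dimensions add up to only $(m+1)d\,\mathrm{polylog}\,T$. The three lemmas behind these claims are proved in Appendices A–C.

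## 2. Tools and lower bounds / Mostly known results

### 2.1. Two forecasters / Reminder

Given features $\phi_t\in\mathbb R^D$ and $\varepsilon>0$, the forecaster of Vovk (2001) and Azoury and Warmuth (2001) predicts
$$\hat y_t=\phi_t^\top\Big(\varepsilon\,\mathrm{Id}+\sum_{s\le t}\phi_s\phi_s^\top\Big)^{-1}\sum_{s<t}y_s\phi_s .$$

**Theorem 1** (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). *Let $\Phi$ be the $T\times D$ matrix with rows $\phi_t^\top$. For all $y\in[-1,1]^T$ and $\theta\in\mathbb R^D$,*
$$\|y-\hat y\|^2\le\|y-\Phi\theta\|^2+\varepsilon\|\theta\|^2+\ln\det\big(\mathrm{Id}+\Phi^\top\Phi/\varepsilon\big).$$

Clipping the predictions to $[-1,1]$ preserves this bound. Suppose that every column of $\Phi$ is within distance $\varepsilon$ of a common subspace of dimension $r$. Then the squared singular values of $\Phi$ beyond the $r$-th add up to at most $D\varepsilon^2$, and so
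$$\ln\det\big(\mathrm{Id}+\Phi^\top\Phi/\varepsilon\big)\le r\ln\big(1+\|\Phi\|_F^2/\varepsilon\big)+D\varepsilon .\tag{2}$$

We also use the exponentially weighted average, with learning rate $1/8$, of $N$ experts predicting in $[-1,1]$. Its cumulative square loss exceeds that of each expert by at most $8\ln N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

### 2.2. Lower bounds / Adaptations of known arguments

**Proposition 2.** *Let $k=\max\{m,1\}\,d$ and suppose that $n=\lfloor T/k\rfloor\ge8$. There are inputs for which every forecaster, even knowing them in advance, has $\sup_y\mathcal R_T(d)\ge k(\ln n-\ln\ln n-3)$.*

**Proof.** We split the rounds into $k$ groups of size at least $n$, so that $\mathcal V_d$ contains every sequence that is constant on each group. For $m=0$, take the residue classes modulo $d$ and the recurrence $v_t=v_{t-d}$. For $m\ge1$, cut time into $m$ blocks of length $nd$, extending the last one to the end. Let the $l$-th input be the indicator of the multiples of $d$ in block $l$. The groups are the residue classes within each block, and we use $q=(1,0,\dots,0)$.

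Gaillard et al. (2019, proof of Theorem 4 in dimension one) show that for each $n'\ge8$, there is a law on $\{-1,1\}^{n'}$ under which every forecaster has expected regret at least $\ln n'-\ln\ln n'-3$ against the best constant. Draw the groups independently from these laws and add the bounds. ∎

The next result is an analogue for recurrences of the impossibility theorem of Chen et al. (2026).

**Proposition 3.** *Let $m=d=1$, with inputs in $[-1,1]$ revealed sequentially. Every forecaster has worst-case regret at least $8(T-1)/9$. This remains true if the benchmark is restricted to recurrences with coefficients bounded by $4$, or to the stable recurrences with $q=(1,0)$.*

**Proof.** Let $y_0=0$ and let $y_1,\dots,y_{T-1}$ be independent random signs. In both constructions below, $u_t$ depends only on earlier observations, so the learner's expected loss is at least $T-1$. In both, the comparator has loss at most $(T-1)/9$.

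First take $u_0=0$ and $u_t=y_{t-1}$. The sequence $v_t=\sum_{s=t}^{T-1}4^{t-s}y_s$ satisfies $v_t-4v_{t-1}=-4u_t$. Moreover, $|v_t-y_t|\le1/3$ for all $t$, and $v_{T-1}=y_{T-1}$.

Next take $u_0=1$, $\alpha_1=6$, $u_t=\alpha_tu_{t-1}$ and $\alpha_{t+1}=\alpha_t-y_t/u_{t-1}$. By induction, $\alpha_t\in[4,8]$. Let $v_0=0$ and, for $t\ge1$,
$$v_t=u_t-\alpha_Tu_{t-1}=\sum_{s=t}^{T-1}y_s\,u_{t-1}/u_{s-1}.$$
Then $|v_t-y_t|\le1/3$. Multiplying all inputs by $8^{-T}$ puts them in $[-1,1]$ without changing the benchmark. ∎

## 3. Inputs known in advance / New result

### 3.1. The forecaster and its regret bound

Set $h=\lceil\log_2T\rceil$, $L=c_0h$ and $\varepsilon=2^{-L}$, where the integer $c_0\ge2$ is a sufficiently large absolute constant.

**Cells.** For $0\le j\le h$, the *cells of level $j$* are $2^{j+6}$ half-open arcs of length $\delta_j=2\pi2^{-j-6}<1/10$ that partition $\mathbb T$. Each level is obtained by halving the cells of the previous one. A cell $I$ of level $j$ has a midpoint $\zeta_I$ and ancestors $I_0\supset I_1\supset\dots\supset I_j=I$. Define
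$$\xi_I(z)=\frac{z-\zeta_I}{\delta_j},\qquad x_I(z)=\frac{2}{\mathrm i\,\delta_j}\,\frac{z-\zeta_I}{z+\zeta_I},\qquad f_I=\frac1{1+x_I^2}.$$
At $z=\zeta_I\mathrm e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $x_I=(2/\delta_j)\tan(\omega/2)$, and hence $|x_I|\ge|\omega|/\delta_j$. Therefore
$$|\xi_I|\le\tfrac12,\quad |x_I|\le1,\quad f_I\ge\tfrac12\ \text{ on }I;\qquad f_I\ge0,\quad \sum_{I\text{ of level }j}f_I\le5\ \text{ on }\mathbb T.\tag{3}$$
The function $f_I$ has exactly two poles, $\zeta_I\big((2+\delta_j)/(2-\delta_j)\big)^{\pm1}$, both simple. We call them the *poles of $I$*.

**Whitened spaces.** Let $u^{(1)},\dots,u^{(m)}$ be the polynomials formed by the $m$ input signals. Add $u^{(m+1)}(z)=1$ and $u^{(m+2)}(z)=z^T$.

A *profile* is a vector $\mathbf n=(n_0,\dots,n_j)$ of nonnegative integers. Let $\mathcal F(I,\mathbf n)$ be the space of rational functions that have a pole of order at most $1000Ln_i$ at each pole of $I_i$, for $i=0,\dots,j$, and no other pole on the Riemann sphere. Set
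$$W(I,\mathbf n)=\Big\{\sum_{k=1}^{m+2}r_k\,u^{(k)}\ :\ r_k\in\mathcal F(I,\mathbf n)\Big\}\subset L^2(\mathbb T).$$
This is a rational Krylov space in the sense of Ruhe (1984). We fix an orthonormal basis of it before the first round. This step, together with the computation of the vectors $[\mathbf 1_I\xi_I^kw]$ below, is the only use of the inputs.

**Experts.** An *expert* is a triple $(j,\Omega,\mathbf n)$ in which

- $1\le j\le h$;
- $\Omega$ is a union of consecutive cells of level $j$, possibly all of $\mathbb T$;
- $\mathbf n=(n_0,\dots,n_j)$ is a non-increasing profile with entries in $\{0,1,2,4,\dots,2^h\}$.

There are at most $4^{h+1}$ such profiles for each $j$, hence $O(T^4\ln T)$ experts.

An expert is given a sequence $b$ of base predictions, with $b_t\in[-1,1]$ available before $y_t$. Its feature matrix has as columns the vector $b$ and the real and imaginary parts of
$$(\mathbf 1_I\,\xi_I^k)\star b\qquad\text{and}\qquad[\mathbf 1_I\,\xi_I^k\,w].\tag{4}$$
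Here $I$ ranges over the level-$j$ cells in $\Omega$, $k$ over $\{0,\dots,L-1\}$, and $w$ over the orthonormal basis of $W(I,\mathbf n)$. Row $t$ of this matrix is known before $y_t$. The expert runs the forecaster of Theorem 1 with parameter $\varepsilon$ and clips its predictions to $[-1,1]$.

**Stages.** Let $b^{(0)}=0$. For $s=1,\dots,K$, where $K=2^{h+11}h^2$, let $b^{(s)}$ be the exponentially weighted average of all experts run with base $b^{(s-1)}$. In round $t$, the forecaster computes $b^{(1)}_t,\dots,b^{(K)}_t$ in this order and predicts $\hat y_t=b_t^{(K)}$.

**Theorem 4.** *The forecaster above runs in time polynomial in $T$ and $m$. For all $T\ge2$, all inputs $u_0,\dots,u_{T-1}\in\mathbb R^m$, all $y\in[-1,1]^T$ and all $d\ge1$,*
$$\mathcal R_T(d)\le C\,(m+1)\,d\,\ln^8T .$$

The forecaster does not need to know $d$. By Proposition 2, the dependence on $m$ and $d$ is optimal.

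**Remark 5.** The theorem has a statistical consequence. Let $y_t\in[-1,1]$ be the sum of a deterministic signal $\mu_t$ and a martingale difference, with deterministic inputs. Taking expectations gives the exact oracle inequality
$$\mathbb E\|\hat y-\mu\|^2\le\min_{d\ge1}\Big\{\inf_{v\in\mathcal V_d}\|v-\mu\|^2+C(m+1)d\ln^8T\Big\}$$
for one-step-ahead prediction. Neither stability nor persistent excitation is required.

**Remark 6.** Stacking online learners is the idea of online gradient boosting (Beygelzimer et al., 2015). The passage from a stable splitting such as (7) below to geometric convergence is classical for subspace correction methods (see Griebel and Oswald, 2012). What has to be proved here is that such a splitting exists with pieces that can be learned online at a small total cost, for every $v\in\mathcal V_d$.

### 3.2. Three lemmas

Fix $v\in\mathcal V_d$ and let $Q(z)=\sum_kq_kz^k$. By (1), there are polynomials $P_k$ of degree at most $d$ such that $Qv-\sum_{k\le m}P_ku^{(k)}$ only has terms of degree less than $d$, or between $T$ and $T+d-1$. The two added inputs absorb these terms, so that
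$$v=\sum_{k=1}^{m+2}\frac{P_k}{Q}\,u^{(k)},\qquad\deg P_k\le d.\tag{5}$$
List the zeros of $Q$ with multiplicity, followed by $d-\deg Q$ copies of $\infty$, as $\lambda_1,\dots,\lambda_d$. The poles of each $P_k/Q$ on the Riemann sphere are among these points, multiplicities included.

The *load* of a cell $J$ of level $i\ge1$ is
$$\nu(J)=\#\{l:|\lambda_l-\zeta_J|\le11\delta_i\}.$$
At level $0$ we set $\nu(J)=d$. The load of a cell is at most that of its parent. The loads of any one level add up to at most $Cd$, because each $\lambda_l$ is counted by boundedly many cells of that level.

A cell $I$ of level $j$ is *good* if $\nu(I_i)<2^{j-i}$ for all $i\le j$, and *bad* otherwise. A good cell has load $0$.

**Lemma 7 (Partition of unity).** *For each $1\le j\le h$, there is a function $\psi_j$, analytic and bounded by $4$ on $\{|z|<1+\delta_j\}$, and a set of at most $CdL^2$ cells of level $j$, called active, such that:*

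*(a) $\psi_1+\dots+\psi_h=1$, and all cells of level $1$ are active;*

*(b) if $j<h$, then $|\psi_j|\le8\varepsilon$ on the bad cells of level $j$;*

*(c) $|\psi_j|\le2\varepsilon$ on the sector $\{rz:0\le r\le1,\ z\in\bar I\}$ of every inactive cell $I$ of level $j$.*

**Lemma 8 (Local approximation).** *Let $I$ be a good cell of level $j$, and let $n_i\ge\nu(I_i)$ for all $i\le j$. Then some $w_I\in W(I,\mathbf n)$ satisfies $|w_I|\le|v|$ on $\mathbb T$ and $|w_I-v|\le(j+1)\varepsilon|v|$ on $I$.*

Lemma 8 involves only $|v|$. The individual terms in (5) may be arbitrarily larger than their sum.

We now select the experts used in the analysis. A *run* of level $j$ is a maximal union $\Omega$ of consecutive active cells of that level. We give each run a profile as follows. If $j=h$, or if $\Omega$ contains no good cell, then $\mathbf n=0$. Otherwise, $n_i$ is the least element of $\{0,1,2,4,\dots\}$ that is at least $\nu(I_i)$ for every good level-$j$ cell $I\subset\Omega$. This profile is non-increasing, and
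$$n_i\le2^{j-i},\qquad n_i\le2\max\{\nu(J):J\text{ of level }i\text{ meets }\Omega\}.\tag{6}$$
Each run therefore defines an expert. Let $\mathcal A$ be the set of these experts. It depends only on the recurrence, and $1\le|\mathcal A|\le2^{h+7}$.

Define the *effective dimension* $\rho(I,\mathbf n)$ as the least codimension of a subspace of $W(I,\mathbf n)$ on which $\|\mathbf 1_Iw\|\le\varepsilon\|w\|$. In sums over $I\subset\Omega$, the cell $I$ has the level of $\Omega$.

**Lemma 9 (Total effective dimension).**
$$\sum_{(j,\Omega,\mathbf n)\in\mathcal A}\ \sum_{I\subset\Omega}\big(1+\rho(I,\mathbf n)\big)\lesssim(m+1)\,d\,L^5 .$$

Counting $\dim W(I,\mathbf n)$ in place of $\rho(I,\mathbf n)$ would give a bound quadratic in $d$.

### 3.3. Proof of Theorem 4

*Running time.* The numbers of stages, experts and features are polynomial in $T$ and $m$. The space $W(I,\mathbf n)$ is spanned by polynomially many functions $u^{(k)}(z)(z-\mu)^{-l}$, with known $\mu\notin\mathbb T$ and $l\ge0$. The inner products needed for Gram–Schmidt and the Fourier coefficients in (4) are integrals over arcs of rational functions with known poles. Partial fractions give them in closed form in polynomial time.

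*Reductions.* The regret is at most $4T$, so we may assume that $(m+1)d\le T$. The sequence $0\in\mathcal V_d$ has loss at most $T$, so it suffices to compete with a fixed $v\in\mathcal V_d$ such that $\|v\|\le2\sqrt T$.

We write $\mathrm{poly}$ for any quantity bounded by $C(TL)^C$, with $C$ independent of $c_0$. We choose $c_0$ so large that the finitely many bounds of the form $\mathrm{poly}\cdot\varepsilon$ below are at most $1$ for all $T\ge2$.

Consider one stage, with base $b$ and output $b'$. Let $g=v-b$ and $M=16h$. For $a=(j,\Omega,\mathbf n)\in\mathcal A$, set
$$\chi_a=\mathbf 1_\Omega\,\psi_j,\qquad g_a=\operatorname{Re}\,[\chi_ag].$$
We will show that
$$\Big\|\sum_{a\in\mathcal A}g_a-g\Big\|\le\mathrm{poly}\cdot\varepsilon,\qquad\sum_{a\in\mathcal A}\|g_a\|^2\le M\|g\|^2,\tag{7}$$
and that for every $a\in\mathcal A$,
$$\|y-b'\|^2\le\Big\|y-b-\frac{g_a}M\Big\|^2+R_a,\qquad R_a=CL^2\sum_{I\subset\Omega}\big(1+\rho(I,\mathbf n)\big).\tag{8}$$

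*Proof of (7).* The runs of a level are disjoint and cover its active cells. Lemma 7 thus gives $|\sum_a\chi_a-1|\le2h\varepsilon$ and $\sum_a|\chi_a|^2\le16h$ on $\mathbb T$. Both claims follow, since $[g]=g$ is real, $\|g\|\le3\sqrt T$, and $\|\operatorname{Re}[\varphi]\|\le\|\varphi\|$.

*Proof of (8).* We approximate $[\chi_ab]$ and $[\chi_av]$ in turn by the features of expert $a$.

Let $I\subset\Omega$. The function $\psi_j$ is bounded by $4$ on the disc $\{|\xi_I|<1\}$, so its Taylor coefficients in the variable $\xi_I$ are bounded by $4$. Let $\pi_I$ be the sum of the first $L$ terms of this series. By (3), $|\psi_j-\pi_I|\le8\varepsilon$ and $|\pi_I|\le8$ on $I$.

The filter $\chi_a$ is almost causal. Indeed, for $k\ge1$,
$$\hat\chi_a(-k)=\frac1{2\pi\mathrm i}\int_\Omega\psi_j(z)\,z^{k-1}\,\mathrm dz .$$
This vanishes if $\Omega=\mathbb T$. Otherwise, Cauchy's theorem replaces the arc $\Omega$ by the two radii through its endpoints. These radii lie in sectors of inactive cells, so Lemma 7(c) gives $|\hat\chi_a(-k)|\le\varepsilon$. Hence $[\chi_ab]$ is within $\mathrm{poly}\cdot\varepsilon$ of $\chi_a\star b$, and therefore within $\mathrm{poly}\cdot\varepsilon$ of
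$$\sum_{I\subset\Omega}(\mathbf 1_I\pi_I)\star b .$$
This is a combination of vectors of the first type in (4), with coefficients bounded by $4$.

Now consider $[\chi_av]$, first for $j<h$. On a bad cell, $|\psi_jv|\le8\varepsilon|v|$ by Lemma 7(b). On a good cell $I\subset\Omega$, Lemma 8 applies with the profile of the run and gives $|\psi_jv-\pi_Iw_I|\le8(j+2)\varepsilon|v|$. Hence $[\chi_av]$ is within $\mathrm{poly}\cdot\varepsilon$ of
$$\sum_{I\subset\Omega,\ I\text{ good}}[\mathbf 1_I\,\pi_I\,w_I].$$
The coordinates of $w_I$ in the orthonormal basis are bounded by $\|w_I\|\le2\sqrt T$. This sum is thus a combination of vectors of the second type in (4), with coefficients bounded by $8\sqrt T$.

If $j=h$, then $\delta_h\le1/(10T)$, so $|v(z)|\le(1+\delta_h)^T\sqrt T\,\|v\|\le4T$ for $|z|<1+\delta_h$. On each cell we expand $\psi_hv$ itself in powers of $\xi_I$. The coefficients are bounded by $16T$, and the remainder after $L$ terms by $32T\varepsilon$. The constant function $1$ is a unit vector of $W(I,0)$, so $[\chi_av]$ is again within $\mathrm{poly}\cdot\varepsilon$ of a combination of vectors of the second type in (4), now with coefficients bounded by $16T$.

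Let $\Phi$ be the feature matrix of expert $a$. It has $\mathrm{poly}$ columns, each of norm at most $\mathrm{poly}$. Taking real parts above, we find $\theta$ such that
$$\|\theta\|\le\mathrm{poly},\qquad\|\Phi\theta-b-g_a/M\|\le\mathrm{poly}\cdot\varepsilon .$$

It remains to bound the determinant in Theorem 1. For each $I$, take a subspace attaining $\rho(I,\mathbf n)$, and replace every basis vector $w$ in (4) by its projection onto the orthogonal complement of that subspace in $W(I,\mathbf n)$. This moves each column by at most $\varepsilon$. The resulting columns, together with the unchanged ones, span a real space of dimension at most
$$r=1+2L\sum_{I\subset\Omega}\big(1+\rho(I,\mathbf n)\big).$$
By (2), the log-determinant is at most $CLr$. The term $\varepsilon\|\theta\|^2$ is at most $1$, and aggregating the experts costs at most $CL$. This proves (8).

*Conclusion.* Let $\Delta_s=\|y-b^{(s)}\|^2-\|y-v\|^2$. In stage $s$, we have $\Delta_{s-1}=2\langle y-b,g\rangle-\|g\|^2$. Expanding the squares and using (7),
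$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\Big\|y-b-\frac{g_a}M\Big\|^2\le\|y-b\|^2-\frac{\Delta_{s-1}-1}{|\mathcal A|\,M}.$$
Set $\gamma=1/(|\mathcal A|M)$ and average (8) over $a\in\mathcal A$. This gives
$$\Delta_s\le(1-\gamma)\Delta_{s-1}+\gamma\Big(1+M\sum_{a\in\mathcal A}R_a\Big).$$
Neither $\gamma$ nor the $R_a$ depend on $s$. Since $\Delta_0\le T$ and $\gamma K\ge h\ge\ln T$, Lemma 9 yields
$$\Delta_K\le2+M\sum_{a\in\mathcal A}R_a\lesssim(m+1)\,d\,L^8 .\qquad∎$$

### 3.4. Open question: the logarithmic factors

A polylogarithmic gap remains between Theorem 4 and Proposition 2. We do not know whether the rate of Proposition 2 can be attained in polynomial time, even for $m=0$. Our forecaster also has a running time of high degree, and we have not analyzed it in finite precision. A practical forecaster with the same uniform guarantee remains to be found.

## Appendix A. Proof of Lemma 7

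Building bounded analytic cut-offs from functions with positive real part is a classical device of Hardy space theory; see, for instance, Bourgain (1984). We use the Hardy–Littlewood maximal theorem (Duren, 1970, Theorem 1.9): if $F$ is analytic near the closed unit disc, then
$$\int_{\mathbb T}\ \sup_{0\le r\le1}|F(rz)|^2\lesssim\int_{\mathbb T}|F|^2 .$$

**The bad cells.** The parent of a bad cell $I$ of level $j\ge1$ is bad. Indeed, suppose that $\nu(I_i)\ge2^{j-i}$. If $i<j$, the same ancestor shows that $I_{j-1}$ is bad. If $i=j$, then $\nu(I_{j-1})\ge\nu(I)\ge1$.

There are at most $Cd$ bad cells of level $j$. To see this, call a cell $J$ of level $i\le j$ *heavy* if $\nu(J)\ge2^{j-i}$, so that every bad cell lies in a heavy cell. Each of the at most $64$ heavy cells of level $0$ contains $2^j\le d$ cells of level $j$.

To any other heavy cell $J$, attach the closed disc with centre $\zeta_J$ and radius $11\delta_i\le11\nu(J)\delta_j$. By the Vitali covering lemma, some disjoint subfamily of these discs covers them all once its radii are tripled. The loads in this subfamily add up to at most $d$. The union of these heavy cells therefore has length at most $Cd\,\delta_j$, which proves the claim.

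**One cut-off per level.** Fix $1\le j<h$ and write $\delta=\delta_j$. On $\{|z|<1+\delta\}$, define
$$S(z)=\sum_{I\text{ bad of level }j}\frac{\delta}{1+\delta-z\bar\zeta_I},\qquad G=\mathrm e^{-2LS},\qquad\Gamma=\frac{1-G}{1-(1-1/L)G},\qquad\Psi_j=\Gamma^L .$$
We have $\operatorname{Re}S\ge0$, and hence $|G|\le1$. We need three properties of $\Psi_j$.

1. *$|\Psi_j|\le2$.* The Möbius map $G\mapsto\Gamma$ sends the unit disc onto the disc with diameter $[0,(1-1/(2L))^{-1}]$. Hence $|\Gamma|^k\le2$ for all $k\le L$.

2. *$|1-\Psi_j|\le4\varepsilon$ on the bad cells of level $j$.* For $|z|\le1$,
$$\operatorname{Re}\frac{\delta}{1+\delta-z\bar\zeta_I}\ge\frac{\delta^2}{|1+\delta-z\bar\zeta_I|^2}.\tag{9}$$
On $I$, the right-hand side is at least $4/9$, so $|G|\le\mathrm e^{-8L/9}\le\varepsilon$. Then $|1-\Gamma|\le2\varepsilon/L$, and $|1-\Psi_j|\le|1-\Gamma|\sum_{k<L}|\Gamma|^k\le4\varepsilon$.

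3. *$|\Psi_j|\le\varepsilon$ wherever $|S|\le\eta$, where $\eta=1/(4L^2)$.* At such a point, $|1-G|\le2L|S|\le1/(2L)$, while the denominator of $\Gamma$ has modulus at least $1/L$. Thus $|\Gamma|\le1/2$.

**The marked cells.** Mark a cell of level $j$ if $|S|>\eta$ somewhere in its sector. By (9), $|S'|\le\operatorname{Re}S/\delta\le|S|/\delta$ on the closed unit disc. So $|S|$ changes by a factor of at most $\mathrm e$ along any path of length $\delta$ in that disc. Every radius through a marked cell thus contains a point where $|S|\ge\eta/\mathrm e$.

The function $F=S/(S+\eta/\mathrm e)$ has modulus at least $1/2$ at these points. Since $\operatorname{Re}S\ge0$, it also satisfies $|F|^2\le\operatorname{Re}F$. Therefore
$$\int_{\mathbb T}|F|^2\le F(0)\le\frac{\mathrm e\,S(0)}{\eta}\lesssim d\,\delta L^2 .$$
By the maximal theorem, the marked cells have total length at most $Cd\,\delta L^2$. There are thus at most $CdL^2$ of them.

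**The partition.** Set $\Psi_0=1$ and mark all $64$ cells of level $0$. Set $\Psi_h=0$ and mark no cell of level $h$. For $1\le j\le h$, let $\psi_j=\Psi_{j-1}-\Psi_j$, and call a cell of level $j$ active if it or its parent is marked. There are at most $CdL^2$ active cells per level.

Property 1 gives $|\psi_j|\le4$, and (a) holds by telescoping. Claim (b) follows from property 2, because the parent of a bad cell is bad. Claim (c) follows from property 3. ∎

## Appendix B. Proof of Lemma 8

We multiply $v$ by a function that cancels the unknown poles $\lambda_l$ and introduces only known ones. The difficulty is to keep this multiplier bounded independently of the number of poles cancelled. The construction is in the spirit of fast decreasing polynomials (Ivanov and Totik, 1990).

**Lemma 10.** *Let $n\ge1$, and let $x_1,\dots,x_n\in\mathbb C\cup\{\infty\}$ have modulus at least $4$. There is a rational function $N$ such that:*

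- *$N$ vanishes at $x_1,\dots,x_n$, multiplicities included;*
- *its only possible poles on the Riemann sphere are $\pm\mathrm i$, of order at most $1000Ln$;*
- *$0\le N\le1$ on $\mathbb R\cup\{\infty\}$, and $N\ge1-\varepsilon$ on $[-1,1]$.*

**Proof.** For $|\beta|\le\pi/4$, let
$$\sigma_\beta(x)=\frac{(x-\tan\beta)^2}{(1+x^2)(1+\tan^2\beta)}.$$
Its only poles are simple ones at $\pm\mathrm i$, and $\sigma_\beta(\tan\alpha)=\sin^2(\alpha-\beta)$. The numbers $a_l=\sigma_\beta(x_l)$ are finite and satisfy
$$|a_l|\ge\inf_{r\ge4}\frac{(r-1)^2}{2(r^2+1)}=\frac9{34}>\frac14 .$$
Define
$$G_\beta=(1-\sigma_\beta)^{9n}\prod_{l=1}^n\Big(1-\frac{\sigma_\beta}{a_l}\Big)\Big(1-\frac{\sigma_\beta}{\bar a_l}\Big).$$
This function vanishes at the $x_l$, multiplicities included, and its poles at $\pm\mathrm i$ have order at most $11n$. On the extended real line,
$$0\le G_\beta\le\mathrm e^{-9n\sigma_\beta}(1+4\sigma_\beta)^{2n}\le\mathrm e^{-n\sigma_\beta}.$$
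At real points where $\sigma_\beta\le1/(36n)$, we also have
$$G_\beta\ge(1-\sigma_\beta)^{9n}(1-4\sigma_\beta)^{2n}\ge1-17n\sigma_\beta\ge\tfrac12 .$$

Let $H=\frac1{44}\sum_\beta G_\beta$, where $\beta$ ranges over the multiples of $1/(6\sqrt n)$ in $[-\pi/4,\pi/4]$. If $|\alpha|\le\pi/2$, then $|\alpha-\beta|\le3\pi/4$, so $|\sin(\alpha-\beta)|\ge|\alpha-\beta|/4$. Comparing the sum with a Gaussian integral,
$$44\,H(\tan\alpha)\le\sum_\beta\mathrm e^{-n(\alpha-\beta)^2/16}\le1+24\sqrt\pi\le44 .$$
If $|\alpha|\le\pi/4$, some $\beta$ is within $1/(6\sqrt n)$ of $\alpha$, and so $H(\tan\alpha)\ge1/88$.

Take $N=1-(1-H)^{88L}$. It is a polynomial in $H$ without constant term, so it vanishes at the $x_l$ as required. Its poles have order at most $968Ln$. It lies in $[0,1]$ on the extended real line and is at least $1-\mathrm e^{-L}$ on $[-1,1]$. ∎

We turn to Lemma 8. Assign each $\lambda_l$ to the least $i\le j$ such that $|\lambda_l-\zeta_{I_i}|>5\delta_i$. Such an index exists because $\nu(I)=0$.

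At most $\nu(I_i)\le n_i$ points are assigned to $i$. This is clear for $i=0$. For $i\ge1$, an assigned point is within $5\delta_{i-1}=10\delta_i$ of $\zeta_{I_{i-1}}$, hence within $11\delta_i$ of $\zeta_{I_i}$.

Since $|\lambda+\zeta|\le|\lambda-\zeta|+2$ for $\zeta\in\mathbb T$, a point assigned to $i$ satisfies
$$|x_{I_i}(\lambda_l)|\ge\frac2{\delta_i}\cdot\frac{5\delta_i}{5\delta_i+2}\ge4 .$$
This also holds for $\lambda_l=\infty$.

Apply Lemma 10 to the images under $x_{I_i}$ of the points assigned to $i$, and let $N_i$ be the resulting function composed with $x_{I_i}$. Set $N_i=1$ if no point is assigned to $i$. Möbius maps preserve the orders of zeros and poles. The zeros of $N_0\cdots N_j$ therefore cancel all poles of each $P_k/Q$, and
$$N_0\cdots N_j\,\frac{P_k}{Q}\in\mathcal F(I,\mathbf n).$$
By (5), $w_I=N_0\cdots N_j\,v$ belongs to $W(I,\mathbf n)$. Each $N_i$ takes values in $[0,1]$ on $\mathbb T$ and, by (3), is at least $1-\varepsilon$ on $I_i\supset I$. Both bounds of the lemma follow. ∎

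## Appendix C. Proof of Lemma 9

For a finite-dimensional space $W\subset L^2(\mathbb T)$, let $\kappa_W=\sum_w|w|^2$, the sum being over any orthonormal basis. This function integrates to $\dim W$. It is additive over orthogonal sums, and hence increases with $W$.

### C.1. A single cell

We show that for $W=W(I,\mathbf n)$,
$$\rho(I,\mathbf n)\le2L(m+2)+4\int_{\mathbb T}f_I\,\kappa_W .\tag{10}$$
This is an analogue of the count of time- and band-limited signals by Landau and Pollak (1962). It rests only on the near-invariance of $W$ under multiplication, as do singular value bounds for matrices of low displacement rank (Beckermann and Townsend, 2017).

For $r\in\mathcal F(I,\mathbf n)$, require the $L$ lowest permitted Laurent coefficients to vanish at each of the two poles of $I$. These $2L$ linear conditions ensure that $f_I^kr\in\mathcal F(I,\mathbf n)$ for all $k\le L$. Imposing them on $r_1,\dots,r_{m+2}$ gives a subspace $W'\subset W$, of codimension at most $2L(m+2)$, such that $f_I^kW'\subset W$ for all $k\le L$.

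Let $\Lambda:W\to W$ be multiplication by $f_I$ followed by orthogonal projection onto $W$. It is positive semidefinite, with trace $\int f_I\kappa_W$. At most $4\int f_I\kappa_W$ of its eigenvalues exceed $1/4$.

Let $w\in W'$ be orthogonal to the corresponding eigenvectors. Then $f_I^Lw=\Lambda^Lw$, and this has norm at most $4^{-L}\|w\|$. Since $f_I\ge1/2$ on $I$,
$$\|\mathbf 1_Iw\|\le2^L\|f_I^Lw\|\le\varepsilon\|w\|.$$
This proves (10).

### C.2. Summing over the cells

Fix a level $j$. For a cell $J$ of level $i\le j$, let $\bar n(J)$ be the largest entry $n_i$ among the level-$j$ runs that meet $J$, and $0$ if there is none. We claim that
$$\sum_{J\text{ of level }i}\bar n(J)\lesssim dL^2 .\tag{11}$$

A run of $\ell>2^{j-i}$ cells meets at most $3\ell/2^{j-i}$ cells of level $i$. By the first bound in (6), it contributes at most $3\ell$ to the sum. By Lemma 7, these runs contribute at most $CdL^2$ in total.

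A run of at most $2^{j-i}$ cells that meets $J$ lies within $J$ and its two neighbours $J^\pm$. By the second bound in (6), it has $n_i\le2\big(\nu(J^-)+\nu(J)+\nu(J^+)\big)$. These bounds add up over $J$ to at most $Cd$. This proves (11).

Now let
$$\overline W(J)=W\big(J,(\bar n(J_0),\dots,\bar n(J_i))\big).$$
This space contains the space attached to the parent of $J$, with codimension at most $2000L(m+2)\,\bar n(J)$. For cells of level $0$, the parent space is taken to be $W_*=\operatorname{span}\{u^{(1)},\dots,u^{(m+2)}\}$. Let $V(J)$ be the orthogonal complement of the parent space in $\overline W(J)$.

If $I$ is a cell of a level-$j$ run with profile $\mathbf n$, then $W(I,\mathbf n)\subset\overline W(I)$, and so
$$\kappa_{W(I,\mathbf n)}\le\kappa_{W_*}+\sum_{i=0}^j\kappa_{V(I_i)}\le\kappa_{W_*}+\sum_{J\text{ of level}\le j}\kappa_{V(J)} .$$
The right-hand side does not depend on $I$. Multiply by $f_I$, sum over the active cells of level $j$, and integrate. By (3) and (11),
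$$\sum_{I\text{ active}}\int_{\mathbb T}f_I\,\kappa_{W(I,\mathbf n)}\le5(m+2)\Big(1+2000L\sum_{J\text{ of level}\le j}\bar n(J)\Big)\lesssim(m+1)\,d\,L^4,$$
where each cell carries the profile of its run.

There are at most $CdL^2$ active cells of level $j$. By (10), this level thus contributes at most $C(m+1)dL^4$ to the sum in Lemma 9. Adding the $h\le L$ levels completes the proof. ∎
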